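# A short proof of label consistency in overfitted generalized k-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Amini showed that, for well-separated clusters, a constant-factor solution of the generalized $k$-means problem recovers a refinement of the true labels, even when it uses too many centers. We derive their exact recovery theorem, their bound on the centers and both of their approximate recovery theorems from one short argument. Each estimated center is given the label of the nearest reference center, and each true cluster is represented by its best-fitted point. The proof needs no auxiliary lemma, no case analysis and no separate treatment of the surplus centers. It also removes a factor $K$ from the misclassification bound and allows empty estimated clusters.

## 1 Introduction

Let $x_1,\dots,x_n$ be points of a normed space $\mathcal X$ and let $p\in[1,\infty)$. Generalized $k$-means clustering looks for centers $\xi=(\xi_1,\dots,\xi_L)\in\mathcal X^L$ with a small value of

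$$
\widehat Q(\xi)=\Big(\frac1n\sum_{i=1}^n\min_{\ell}\|x_i-\xi_\ell\|^p\Big)^{1/p}.
$$

Suppose that the data carry true labels $z\in[K]^n$ and that $L\ge K$. When $L>K$, true clusters will typically be split. The natural goal is then a *refinement*, in which no estimated cluster mixes two true ones. Zhang and Amini [1] proved that this goal is met exactly when the maximum distance of the points to their centers is small relative to the center separation. They proved that it is met approximately when the average distance is small.

Their proof of exact recovery goes through three lemmas [1, Appendix I]. The first transfers the cost bound to a measure supported on the true centers. The second matches true centers to estimated ones, distinguishing whether some Voronoi cell contains two true centers. The third turns the matching into a map of labels. It uses one argument by contradiction for the matched centers and another, on pairs of data points, for the unmatched ones.

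We reverse this order and define the map of labels first, on all $L$ centers at once. A single inequality tells us when it labels a point correctly. Applied to one point per cluster, this inequality yields the matching. Applied to most points, it yields approximate recovery, and applied to all points, exact recovery.

**Related work.** The individual estimates below are familiar. Rohe, Chatterjee and Yu [2] call a node correctly clustered when its estimated centroid is nearest to its own population centroid. Our map $\omega$ and criterion (5) use this idea. Counting the points whose estimated center is off by at least half the separation goes back at least to [2] and to Lei and Rinaldo [3, Lemma 5.3]. Inequality (4) appears, for $p=2$, in Zhou and Amini [4, Eq. (21)]. These results concern $L=K$. Refinements as a goal of clustering with extra centers were studied by Ackerman and Dasgupta [5]. The nearest-center comparison in (7) is also used in [1, Eq. (S11)].

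For the approximate misclassification bound alone, our proof is thus a streamlined form of a standard count. The main simplification is that the same few lines also give the center bound and exact recovery for every $L\ge K$, so that the three lemmas are no longer needed.

**Notation.** We write $[n]=\{1,\dots,n\}$. The true clusters $C_k=\{i:z_i=k\}$ are nonempty, and $\pi_{\min}=\min_k|C_k|/n$. For $\hat z\in[L]^n$, $\hat\xi\in\mathcal X^L$ and $\xi^*\in\mathcal X^K$, let

$$
\operatorname{Miss}(z,\hat z)=\min_{\omega}\frac1n\sum_{i=1}^n1\{\omega(\hat z_i)\ne z_i\},
\qquad
d_p(\hat\xi,\xi^*)=\min_\sigma\Big(\sum_{k=1}^K\|\xi_k^*-\hat\xi_{\sigma(k)}\|^p\Big)^{1/p},
$$

where $\omega:[L]\to[K]$ ranges over surjections and $\sigma:[K]\to[L]$ over injections. Thus $\operatorname{Miss}(z,\hat z)=0$ means that $\hat z$ refines $z$.

## 2 Main results

Throughout, $\hat\xi\in\mathcal X^L$ with $L\ge K$ is the vector of estimated centers. The label $\hat z_i$ is the index of an estimated center nearest to $x_i$, with ties broken arbitrarily. The parameters $\kappa,\delta,\eta,\varepsilon$ are positive. We require only that $\hat\xi$ compete with solutions having a given number $M$ of centers.

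**Assumption 1.** $\widehat Q(\hat\xi)\le\kappa\,\widehat Q(\xi)$ for all $\xi\in\mathcal X^M$.

A $\kappa$-approximation algorithm run with $L$ clusters satisfies this for every $M\le L$, since repeating a center does not change the cost. The assumption also holds with $M=K$ if the algorithm is a $\kappa$-approximation for $K$ clusters and its cost does not increase with the number of clusters.

### 2.1 True centers

Let $\xi^*\in\mathcal X^K$ be any vector with

$$
\|\xi_k^*-\xi_{k'}^*\|\ge\delta\quad\text{for all }k\ne k'. \tag{1}
$$

**Theorem 1 (Exact recovery).** *Let (1) hold, and let Assumption 1 hold with $M=K$. If $\max_i\|x_i-\xi^*_{z_i}\|\le\eta$ and*

$$
\frac\delta\eta>\frac{2(1+\kappa)}{\pi_{\min}^{1/p}}+4, \tag{2}
$$

*then $\operatorname{Miss}(z,\hat z)=0$ and $d_p(\hat\xi,\xi^*)\le(1+\kappa)\eta/\pi_{\min}^{1/p}$.*

**Theorem 2 (Approximate recovery).** *Let (1) hold, and let Assumption 1 hold with $M=K$. If $\frac1n\sum_i\|x_i-\xi^*_{z_i}\|^p\le\varepsilon^p$ and*

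$$
\frac\delta\varepsilon>\frac{2(1+\kappa)}{\pi_{\min}^{1/p}}, \tag{3}
$$

*then $\operatorname{Miss}(z,\hat z)\le\big(2(1+\kappa)\varepsilon/\delta\big)^p$ and $d_p(\hat\xi,\xi^*)\le(1+\kappa)\varepsilon/\pi_{\min}^{1/p}$.*

### 2.2 Fake centers

A cluster spread along a curve is better described by several centers, called *fake centers* in [1]. Those serving the same true cluster need not be separated.

**Theorem 3 (Approximate recovery with fake centers).** *Let Assumption 1 hold for some $M$. Let $\tilde\xi\in\mathcal X^M$ and $\tilde z\in[M]^n$ satisfy*

$$
\frac1n\sum_{i=1}^n\|x_i-\tilde\xi_{\tilde z_i}\|^p\le\varepsilon^p,
\qquad
\|\tilde\xi_{\tilde z_i}-\tilde\xi_{\tilde z_j}\|\ge\delta\quad\text{whenever }z_i\ne z_j.
$$

*If (3) holds, then $\operatorname{Miss}(z,\hat z)\le\big(2(1+\kappa)\varepsilon/\delta\big)^p$.*

**Remark 1.** Theorem 1 has the same constants as Theorem 1 of [1]. Theorems 2 and 3 of [1], the latter with $M=L$, assume $\delta/\varepsilon>c(1+\kappa)/\pi_{\min}^{1/p}$ for some $c>2$. They bound the misclassification rate by $K\big(c(1+\kappa)\varepsilon/\delta\big)^p$. That hypothesis implies (3), and our bound is strictly smaller.

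We had the appendix of [1] at hand but not its main text. The original statements are therefore recalled, with their constants checked against the appendix: Section I for Theorem 1, Section C for Theorem 2 and Section H for Theorem 3.

## 3 Proof of the main results

Let $a_i$ be the reference center of $x_i$, namely $\xi^*_{z_i}$ in Theorems 1 and 2, and $\tilde\xi_{\tilde z_i}$ in Theorem 3. In Theorem 1, take $\varepsilon=\eta$. Put

$$
b_i=\hat\xi_{\hat z_i},\qquad r_i=\|a_i-b_i\|,\qquad \gamma=(1+\kappa)\varepsilon/\pi_{\min}^{1/p}.
$$

In all three theorems, $\gamma<\delta/2$, and $\|a_i-a_j\|\ge\delta$ whenever $z_i\ne z_j$. The reference centers have cost at most $\varepsilon$, so Assumption 1 gives $\widehat Q(\hat\xi)\le\kappa\varepsilon$. Since $r_i\le\|a_i-x_i\|+\|x_i-b_i\|$, Minkowski's inequality yields

$$
\Big(\frac1n\sum_{i=1}^n r_i^p\Big)^{1/p}\le\varepsilon+\widehat Q(\hat\xi)\le(1+\kappa)\varepsilon. \tag{4}
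$$

**The map of labels.** For each $\ell\in[L]$, choose $j\in[n]$ minimizing $\|\hat\xi_\ell-a_j\|$ and set $\omega(\ell)=z_j$. The index $j$ chosen for $\ell=\hat z_i$ satisfies $\|a_i-a_j\|\le r_i+\|b_i-a_j\|\le2r_i$. By the separation of the reference centers,

$$
r_i<\delta/2\quad\Longrightarrow\quad\omega(\hat z_i)=z_i. \tag{5}
$$

**One point per cluster.** Let $i_k$ minimize $r_i$ over $i\in C_k$. A minimum is at most an average, so (4) gives

$$
\sum_{k=1}^K r_{i_k}^p\le\sum_{k=1}^K\frac1{|C_k|}\sum_{i\in C_k}r_i^p\le\frac1{n\pi_{\min}}\sum_{i=1}^n r_i^p\le\gamma^p. \tag{6}
$$

In particular, $r_{i_k}\le\gamma<\delta/2$. Set $\sigma(k)=\hat z_{i_k}$. Then (5) gives $\omega(\sigma(k))=k$ for every $k$, so $\omega$ is surjective and $\sigma$ is injective. In Theorems 1 and 2 we have $r_{i_k}=\|\xi_k^*-\hat\xi_{\sigma(k)}\|$, so (6) is the required bound $d_p(\hat\xi,\xi^*)\le\gamma$.

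**Most points.** By (5), Markov's inequality and (4),

$$
\operatorname{Miss}(z,\hat z)\le\frac1n\big|\{i:r_i\ge\delta/2\}\big|\le\Big(\frac{2(1+\kappa)\varepsilon}{\delta}\Big)^p.
$$

This proves Theorems 2 and 3.

**All points.** In Theorem 1, let $i\in C_k$. Then $a_i=a_{i_k}$, and $b_i$ is an estimated center nearest to $x_i$. Hence

$$
r_i\le\eta+\|x_i-b_i\|\le\eta+\|x_i-b_{i_k}\|\le2\eta+r_{i_k}\le2\eta+\gamma. \tag{7}
$$

Condition (2) says that $2\eta+\gamma<\delta/2$. So (5) applies to every $i$, and $\operatorname{Miss}(z,\hat z)=0$. $\qquad\blacksquare$

## 4 Discussion

The proof uses only distances, so it holds in any metric space. Since $\omega(\ell)$ depends only on the location of $\hat\xi_\ell$, the efficiency condition of [1], that every estimated cluster be nonempty, is not needed.

For $L=K$, Lemma 3 of [1] requires only $\delta>2\gamma+2\eta$, which replaces the constant $4$ in (2) by $2$. This also follows from (7). In that case $\sigma=\omega^{-1}$, so $b_i=b_{i_m}$ for $m=\omega(\hat z_i)$. Then $\|a_i-a_{i_m}\|\le r_i+r_{i_m}\le2\eta+2\gamma<\delta$, which forces $z_i=m$.

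Finally, the chain (7) remains valid in the setting of Theorem 2 with $\|x_i-a_i\|$ in place of $\eta$. Every point within distance less than $(\delta-2\gamma)/4$ of its true center is therefore labeled correctly by $\omega$. When $\delta\ge4\gamma$, Markov's inequality gives $\operatorname{Miss}(z,\hat z)\le(8\varepsilon/\delta)^p$. In this regime the approximation factor $\kappa$ enters only through the separation condition.
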